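\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\n}{\mathbf{n}}
\newcommand{\x}{\mathbf{x}}

\begin{document}

\title{A short proof of the birth-death bounds for the Moran process with three or more strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the Moran process without mutations in a well-mixed population with positive, frequency-dependent fitnesses. For three strategies and large enough populations, Ferreira and Neves used a coupling to show that the fixation probability of a strategy lies between those of two birth-death processes. We prove these bounds by computing a single one-step expectation, following a classical martingale method. No coupling is needed, and the proof covers any number of strategies and every population size $N\ge2$. For games with a fixed positive pay-off matrix and positive intensity of selection, the same computation gives exponential estimates, for instance near a strict Nash equilibrium. In the example on the evolution of cooperation treated by Ferreira and Neves, we prove a statement which they had based on numerical calculations: if the initial fraction of generous individuals tends to a limit above $0.33$ as $N\to\infty$, their fixation probability tends to 1.
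\end{abstract}

\section{Introduction}
\label{intro}

In the Moran process \cite{moran}, a population of constant size $N$ evolves by repeatedly replacing one individual with a copy of another. Its game-theoretic version, in which the types are called \textit{strategies} and their fitnesses depend on the composition of the population, goes back to \cite{nowaknature} and \cite{taylor}. With two strategies the process is a birth-death chain and fixation probabilities are explicit. With three or more they are given by a large linear system \cite{wang}, \cite{FN}, and one turns to approximations, such as the weak-selection expansion of \cite{braga}, or to bounds.

The bounds which concern us are due to Ferreira and Neves \cite{FN}. We work with the arXiv version of their paper, and all theorem numbers and descriptions of proofs refer to that version. Its central result, Theorem 5, is stated for three strategies and reads as follows. Among all states with $i$ individuals of type A, take the smallest probability of gaining an A and the largest probability of losing one. These numbers define a birth-death process. If $N$ is large enough, the fixation probability of that process is a lower bound for the fixation probability of A. The opposite choices give an upper bound. The authors leave open whether $N$ really has to be large.

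Their proof has two stages. First, the two chains are built from common uniform random variables, and an induction shows that they remain ordered (Theorems 2 and 3 in \cite{FN}). This requires an extra hypothesis, which prevents chains at adjacent levels from jumping over each other. Second, the extra hypothesis is verified: by a polynomial identity for constant fitnesses (Theorem 4), and by an asymptotic expansion and a compactness argument in general (Theorem 5). Goldberg, Roth and Schwarz \cite{GRS} later rederived the constant-fitness case from a continuous-time coupling which works on arbitrary connected graphs. They do not treat frequency-dependent fitnesses. We know of no other proofs.

Here we dispense with both stages. We evaluate the fixation probability of the birth-death process, as a function of its initial state, at the current number of A individuals in the Moran process. One line of algebra shows that the expectation of this quantity is monotone in time, and its initial and limiting values are the two sides of the desired inequality. Theorems 2 to 5 of \cite{FN} follow at once, without the extra hypothesis and without the restriction on $N$.

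The method is an old one. Turning a birth-death chain into a martingale by a change of scale is textbook material \cite{durrett}, as is the use of such functions to estimate hitting probabilities for other processes \cite{MPW}. Moran \cite{moran60} bounded fixation probabilities in the Wright-Fisher model by means of exponential test functions. The closest work in technique is that of Chumley, Aydogmus, Matzavinos and Roitershtein \cite{CAMR}, who developed his method with exponential sub- and supermartingales for frequency-dependent Wright-Fisher and Moran models with two types, one of them dominant. Our contribution is the observation that, with the exact birth-death solution as test function, this method gives the bounds of \cite{FN} for any number of types.

Notation is fixed in Sect.~\ref{secdef}, and the bounds are proved in Sect.~\ref{seccomp}. A reader interested only in the short proof may stop there. In Sect.~\ref{secnash} we recover, with exponential rates, the large-population results of \cite{FN}. Sect.~\ref{seccoop} deals with their example on cooperation, and Sect.~\ref{secconc} contains some final comments.

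\section{Definitions and notations}
\label{secdef}

\subsection{Birth-death processes}

A \textit{birth-death process} is a Markov chain on $\{0,1,\dots,N\}$ for which $0$ and $N$ are absorbing and which, from $0<i<N$, moves to $i+1$ with probability $a_i>0$, moves to $i-1$ with probability $b_i>0$, and otherwise stays at $i$. Put $r_i=a_i/b_i$. The probability of absorption at $N$, starting from $i$, is given by the classical formula \cite{nowakbook}
\begin{equation}\label{pi}
\pi_i\,=\,\frac{\sum_{j=0}^{i-1}\prod_{k=1}^{j}r_k^{-1}}{\sum_{j=0}^{N-1}\prod_{k=1}^{j}r_k^{-1}}\;,
\end{equation}
where empty sums are 0 and empty products are 1. We take (\ref{pi}) as the definition of $\pi_i$ for arbitrary positive numbers $r_1,\dots,r_{N-1}$. The only properties we need can be read off from it:
\begin{equation}\label{piprop}
\pi_0=0\,,\qquad \pi_N=1\,,\qquad \pi_i-\pi_{i-1}=r_i\,(\pi_{i+1}-\pi_i)>0\quad(0<i<N)\;.
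\end{equation}

\subsection{The Moran process with several strategies}

Let $N\ge2$ and let there be $d\ge2$ strategies, the first of which is called A. A state is a vector $\n=(n_1,\dots,n_d)$ of non-negative integers with sum $N$. We call $n_1$ the \textit{level} of the state, and we say that the state is \textit{mixed} if $0<n_1<N$. For $d=3$, the state written $(i,j)$ in \cite{FN} is $\n=(i,j,N-i-j)$.

Each strategy $k$ present in state $\n$ has a fitness $f_k(\n)>0$. At each step one individual is drawn with probability proportional to its fitness. A copy of it replaces a second individual, drawn independently and uniformly from the whole population. In Evolutionary Game Theory the fitnesses come from a pay-off matrix $M=(m_{k\ell})$ with positive entries and an intensity of selection $w\in[0,1]$:
\begin{equation}\label{fitness}
f_k(\n)\,=\,1-w+w\,\frac{\sum_{\ell}m_{k\ell}\,n_\ell-m_{kk}}{N-1}\;.
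\end{equation}
This is the setting of \cite{FN}, but we will not use the special form (\ref{fitness}) before Sect.~\ref{secnash}.

Let $X_t$ be the state at time $t$ and $I_t$ its level. The level changes by at most one at each step, and it stays constant once it equals $0$ or $N$. In a mixed state $\n$ of level $i$, it increases and decreases with respective probabilities
\begin{equation}\label{Z}
Z^+(\n)=\frac{i f_1(\n)}{S(\n)}\,\frac{N-i}{N}>0\,,\qquad
Z^-(\n)=\frac{(N-i)\bar f(\n)}{S(\n)}\,\frac{i}{N}>0\;.
\end{equation}
Here $S(\n)=\sum_k n_kf_k(\n)$ is the total fitness, and $\bar f(\n)=\sum_{k\ge2}n_kf_k(\n)/(N-i)$ is the mean fitness of the individuals not of type A. We set
\begin{equation}\label{R}
R(\n)\,=\,\frac{Z^+(\n)}{Z^-(\n)}\,=\,\frac{f_1(\n)}{\bar f(\n)}\;.
\end{equation}

With probability 1 the level ends at $0$ or at $N$. Indeed, let $\eta>0$ be the minimum of $Z^+$ over the finitely many mixed states. From any of them, level $N$ is reached within $N$ steps with probability at least $\eta^N$, so that $P(0<I_{mN}<N)\le(1-\eta^N)^m$ for all $m$. The \textit{fixation probability} $\alpha(\n)$ is the probability that the level ends at $N$, given $X_0=\n$.

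\section{Comparison results}
\label{seccomp}

All the bounds in this section are special cases of the following one.

\begin{theorem}\label{main}
Consider a Moran process with $d\ge2$ strategies, population size $N\ge2$ and positive fitnesses. Let $r_1,\dots,r_{N-1}$ be positive numbers and define $\pi_i$ by (\ref{pi}).
\begin{itemize}
\item[(a)] If $R(\n)\ge r_{n_1}$ in all mixed states, then $\alpha(\n)\ge\pi_{n_1}$ in all states.
\item[(b)] If $R(\n)\le r_{n_1}$ in all mixed states, then $\alpha(\n)\le\pi_{n_1}$ in all states.
\end{itemize}
\end{theorem}

\textbf{Proof}
For a mixed state $\n$ of level $i$, (\ref{piprop}) gives
\begin{align}
E\big[\pi_{I_{t+1}}-\pi_{I_t}\,\big|\,X_t=\n\big]
&=Z^+(\n)\,(\pi_{i+1}-\pi_i)-Z^-(\n)\,(\pi_i-\pi_{i-1})\nonumber\\
&=Z^-(\n)\,(\pi_{i+1}-\pi_i)\,\big(R(\n)-r_i\big)\;.\label{key}
\end{align}
In the other states the left-hand side is zero. Hence $E[\pi_{I_t}]$ is non-decreasing in $t$ in case (a), and non-increasing in case (b). If $X_0=\n$, this sequence starts at $\pi_{n_1}$. It converges to $\alpha(\n)$, because $\pi_{I_t}\in[0,1]$ ends at 1 with probability $\alpha(\n)$ and at 0 otherwise. $\blacksquare$

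\medskip
The same lines, applied to a birth-death process itself, show that $E[\pi_{I_t}]$ is constant, and so they also prove that (\ref{pi}) is its absorption probability.

We now deduce the results of \cite{FN}. The first corollary contains their Theorems 2 and 3, which assume in addition $a_{i-1}\le1-Z^-(\n)$ and $b_{i+1}\le1-Z^+(\n)$, respectively.

\begin{corollary}\label{corcomp}
Let a birth-death process have birth probabilities $a_i$, death probabilities $b_i$ and absorption probabilities $\pi_i$. If $a_{n_1}\le Z^+(\n)$ and $b_{n_1}\ge Z^-(\n)$ in all mixed states, then $\alpha(\n)\ge\pi_{n_1}$ for all $\n$. If both hypotheses hold with the inequalities reversed, then $\alpha(\n)\le\pi_{n_1}$ for all $\n$.
\end{corollary}

\textbf{Proof}
Dividing one hypothesis by the other gives $a_{n_1}/b_{n_1}\le R(\n)$ in the first case and $a_{n_1}/b_{n_1}\ge R(\n)$ in the second. $\blacksquare$

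\medskip
Next comes the case of frequency-independent fitnesses. Write
\[
\rho_i(r)=\frac{1-r^{-i}}{1-r^{-N}}\quad(r\ne1)\,,\qquad \rho_i(1)=\frac iN
\]
for the value of (\ref{pi}) when all ratios equal $r$.

\begin{corollary}\label{corconst}
Suppose that $f_1,\dots,f_d$ are positive constants, and let $f_{max}$ and $f_{min}$ be the largest and the smallest of $f_2,\dots,f_d$. Then, for all $\n$,
\[
\rho_{n_1}(f_1/f_{max})\,\le\,\alpha(\n)\,\le\,\rho_{n_1}(f_1/f_{min})\;.
\]
\end{corollary}

\textbf{Proof}
We have $f_{min}\le\bar f(\n)\le f_{max}$, so (\ref{R}) and Theorem \ref{main} apply. $\blacksquare$

\medskip
With $d=3$ and each strategy taking in turn the role of A, these are the six inequalities of Theorem 4 in \cite{FN}. For general $d$, see also Lemma 22 in \cite{GRS}.

Finally, we obtain Theorem 5 of \cite{FN}, now for every population size.

\begin{theorem}[Ferreira-Neves bounds]\label{FNbounds}
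Consider a Moran process with $d\ge2$ strategies, population size $N\ge2$ and positive fitnesses. For $0<i<N$ define
\[
a_i^{low}=\min Z^+\,,\quad b_i^{low}=\max Z^-\,,\qquad a_i^{up}=\max Z^+\,,\quad b_i^{up}=\min Z^-\,,
\]
with extrema taken over the states of level $i$. These numbers define two birth-death processes, whose absorption probabilities satisfy
\[
\pi^{low}_{n_1}\,\le\,\alpha(\n)\,\le\,\pi^{up}_{n_1}\qquad\textrm{for all }\n\;.
\]
\end{theorem}

\textbf{Proof}
By (\ref{Z}), $0<Z^+\le(N-i)/N$ and $0<Z^-\le i/N$ at level $i$. Thus each pair $a_i,b_i$ is positive with sum at most 1. The hypotheses of Corollary \ref{corcomp} hold by definition. $\blacksquare$

\section{Strict Nash equilibria and related results}
\label{secnash}

When $R$ is under control only for a range of levels, we stop the process as soon as it leaves that range. For integers $0\le l<u\le N$ and $l\le n_1\le u$, let $h_{l,u}(\n)$ be the probability that the level reaches $u$ before $l$, given $X_0=\n$.

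\begin{proposition}\label{window}
Let $0\le l<u\le N$ and $l\le n_1\le u$.
\begin{itemize}
\item[(a)] If $R\ge s>1$ at all levels strictly between $l$ and $u$, then $h_{l,u}(\n)\ge1-s^{-(n_1-l)}$.
\item[(b)] If $0<s<1$ and $R\le s$ at all those levels, then $h_{l,u}(\n)\le s^{u-n_1}$.
\end{itemize}
\end{proposition}

\textbf{Proof}
For $l\le i\le u$ put
\[
\varphi_i=\frac{1-s^{-(i-l)}}{1-s^{-(u-l)}}\;.
\]
Then $\varphi_l=0$, $\varphi_u=1$ and $\varphi_i-\varphi_{i-1}=s(\varphi_{i+1}-\varphi_i)>0$ for $l<i<u$. Freeze the process when its level first equals $l$ or $u$, which happens with probability 1. Between these levels, (\ref{key}) holds with $\varphi$ and $s$ in place of $\pi$ and $r_i$. So $E[\varphi_{I_t}]$ goes monotonically from $\varphi_{n_1}$ to $h_{l,u}(\n)$, upwards in case (a) and downwards in case (b).

In case (a) the denominator of $\varphi_i$ lies in $(0,1)$, whence $\varphi_i\ge1-s^{-(i-l)}$. In case (b),
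\[
\varphi_i=s^{u-i}\,\frac{1-s^{i-l}}{1-s^{u-l}}\le s^{u-i}\;.\qquad\blacksquare
\]

Since $h_{l,N}\le\alpha$, the choice $u=N$ gives quantitative forms of Theorems 6 and 8 in \cite{FN}. We will also use $\alpha\le h_{0,u}$ at levels up to $u$, which holds because the level cannot get to $N$ without visiting $u$.

From now on the fitnesses are given by (\ref{fitness}), with $M$ and $w$ fixed. Let $C$ be the largest among 1 and the entries of $M$. For a probability vector $\x=(x_1,\dots,x_d)$, define the deterministic fitnesses $F_k(\x)=1-w+w(M\x)_k$. If $x_1<1$, define also the mean advantage of A over its competitors,
\begin{equation}\label{D}
D(\x)\,=\,\sum_{k\ge2}\frac{x_k}{1-x_1}\,\big(F_1(\x)-F_k(\x)\big)\;.
\end{equation}

\begin{theorem}\label{large}
Let $0<\delta\le C$, $\varepsilon=\delta/(2C)$, $N\ge1+4C/\delta$ and $x^*\in(0,1)$.
\begin{itemize}
\item[(a)] If $D(\x)\ge\delta$ whenever $x^*<x_1<1$, then
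\[\alpha(\n)\ge1-(1+\varepsilon)^{-(n_1-Nx^*)}\qquad\textrm{for }n_1>Nx^*\;.\]
\item[(b)] If $D(\x)\le-\delta$ whenever $0<x_1<x^*$, then
\[\alpha(\n)\le(1-\varepsilon)^{Nx^*-n_1}\qquad\textrm{for }n_1<Nx^*\;.\]
\item[(c)] If $D(\x)\le-\delta$ whenever $x^*<x_1<1$, then
\[h_{\lfloor Nx^*\rfloor,N}(\n)\le(1-\varepsilon)^{N-n_1}\qquad\textrm{for }n_1>Nx^*\;.\]
\end{itemize}
\end{theorem}

\textbf{Proof}
Let $\n$ be mixed and $\x=\n/N$. By (\ref{fitness}),
\[
|f_k(\n)-F_k(\x)|=\frac{w\,|(M\x)_k-m_{kk}|}{N-1}\le\frac{C}{N-1}\le\frac\delta4\;.
\]
Hence $f_1(\n)-\bar f(\n)$ differs from $D(\x)$ by at most $\delta/2$. Moreover $0<\bar f(\n)\le C$, since the fitness of a strategy which is present is a convex combination of 1 and entries of $M$. As $R-1=(f_1-\bar f)/\bar f$, we see that $D(\x)\ge\delta$ implies $R(\n)\ge1+\varepsilon$, and that $D(\x)\le-\delta$ implies $R(\n)\le1-\varepsilon$.

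Now apply Proposition \ref{window}, with $(l,u)=(\lfloor Nx^*\rfloor,N)$ for (a) and (c), and with $(l,u)=(0,\lceil Nx^*\rceil)$ for (b). $\blacksquare$

\medskip
Strategy A is a \textit{strict Nash equilibrium} if $m_{11}>m_{k1}$ for all $k\ge2$. The three parts of the next corollary correspond to Theorems 7, 10 and 9 in \cite{FN}.

\begin{corollary}\label{cornash}
Let $w>0$, and consider initial states $\n$, depending on $N$, such that $n_1/N\to x$ as $N\to\infty$.
\begin{itemize}
\item[(a)] If A is a strict Nash equilibrium, there is $x^*<1$, depending only on $M$ and $w$, such that $\alpha(\n)\to1$ whenever $x>x^*$.
\item[(b)] If $x<x^*\le1$, and $F_1(\x)<F_k(\x)$ for all $k\ge2$ and all $\x$ with $x_1<x^*$, then $\alpha(\n)\to0$.
\item[(c)] If $m_{11}<m_{k1}$ for all $k\ge2$, there is $x^*<1$, depending only on $M$ and $w$, such that $h_{\lfloor Nx^*\rfloor,N}(\n)\to0$ whenever $x^*<x<1$.
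\end{itemize}
In each case the convergence is exponentially fast in $N$.
\end{corollary}

\textbf{Proof}
By (\ref{D}), $D$ is a weighted average of the continuous functions $F_1-F_k$. At the vertex $(1,0,\dots,0)$ these functions equal $w(m_{11}-m_{k1})$. Hence, for suitable $\delta>0$ and $x^*\in(0,1)$, on the set $x^*<x_1<1$ we have $D\ge\delta$ in case (a) and $D\le-\delta$ in case (c). In case (b), choose $x'\in(x,x^*)$. By compactness of the set $x_1\le x'$, we have $D\le-\delta$ on it for some $\delta>0$. The claims follow from Theorem \ref{large}, used in case (b) with $x'$ in place of $x^*$. $\blacksquare$

\section{An example on the evolution of cooperation}
\label{seccoop}

Section 5 of \cite{FN} examines a model from \cite{nunezneves} for the infinitely repeated prisoner's dilemma. Strategy A is generous, the second strategy always defects, and the third is close to tit-for-tat. The pay-off matrix is
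\begin{equation}\label{matrix}
M=\begin{pmatrix}3.00&0.67&2.61\\2.33&1.00&1.40\\2.97&0.90&2.25\end{pmatrix}\;.
\end{equation}
In the absence of the third strategy, the first two have the same deterministic fitness when the fraction of A is $0.33$. It is argued in \cite{FN} that A fixates with probability tending to 1 from any larger initial fraction, however the rest of the population is composed. The argument is conditional on the position of the minimum of $Z^+$ at each level, which was determined numerically. With Theorem \ref{large} there is no minimum to locate.

\begin{theorem}\label{coop}
Consider the pay-off matrix (\ref{matrix}) and any fixed $w\in(0,1]$. Let the initial states satisfy $n_1/N\to x$ as $N\to\infty$. If $x>0.33$, then $\alpha(\n)\to1$ exponentially fast. If $x<0.33$ and $n_3=0$, then $\alpha(\n)\to0$. In particular, the threshold $0.33$ cannot be lowered.
\end{theorem}

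\textbf{Proof}
From (\ref{matrix}),
\begin{align*}
F_1-F_2&=w\,(0.67x_1-0.33x_2+1.21x_3)\;,\\
F_1-F_3&=w\,(0.03x_1-0.23x_2+0.36x_3)\;.
\end{align*}
We insert these in (\ref{D}), collect the two terms in $x_2x_3$ and use $x_1+x_2+x_3=1$:
\[
(1-x_1)\,D(\x)=w\,\big[x_2\,(x_1-0.33+1.31x_3)+x_3\,(0.03x_1+0.36x_3)\big]\;.
\]
Since $x_2+x_3=1-x_1$, it follows that
\[
D(\x)\,\ge\,w\min\{x_1-0.33,\;0.03x_1\}\;.
\]
If $x>0.33$, choose $x^*\in(0.33,x)$ and apply Theorem \ref{large}(a) with $\delta=w\min\{x^*-0.33,\,0.03x^*\}$.

If $n_3=0$, the process is the Moran process with two strategies given by the upper left $2\times2$ block of $M$. For that process $D(\x)=w(x_1-0.33)$. If $x<0.33$, choose $x^*\in(x,0.33)$ and apply Theorem \ref{large}(b) with $\delta=w(0.33-x^*)$. $\blacksquare$

\section{Conclusions}
\label{secconc}

The birth-death bounds of Ferreira and Neves reduce to the sign of the expression (\ref{key}). A coupling keeps two trajectories ordered at all times, and for that it must control how fast each chain moves. Fixation probabilities can be compared with less: only the ratio between the probabilities of an upward and a downward step matters. This explains why neither a condition against crossings nor a large population is needed.

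The limitation of the bounds is the same as in \cite{FN}. They see only the number of A individuals, and at each level they use the most extreme composition of the remaining population, even if the process is unlikely to visit it. In the example of Sect.~\ref{seccoop}, the replicator dynamics suggests that A also fixates from many states with a fraction below $0.33$ in which the third strategy is abundant. We have not proved this. A test function depending on more than the level would be a natural tool for it.

\end{document}
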